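\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic,float}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Convex optimization in unknown scales: A quasi-polynomial method of dichotomy on a cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convex optimization in unknown scales}
\institute{}
\maketitle

\begin{abstract}
A preference function may be convex in the perceived intensities of its ingredients, while an experimenter controls only their physical amounts. We study black box minimization of $f(x)=g(\varphi_1(x_1),\dots,\varphi_d(x_d))$, where $g$ is an unknown smooth strongly convex function and the scales $\varphi_i$ are unknown increasing H\"older functions. The scales need not be differentiable, and their growth is not bounded from below. Axis-parallel methods cost either an exponential in the dimension or a power of the condition number. We give a randomized method that uses $(dn)^{O(\log n)}$ function values for any fixed H\"older exponent, where $n$ is logarithmic in the dimension, the condition number and the inverse accuracy. The scales cannot in general be recovered from $f$. The method instead corrects its coordinates whenever it observes a failure of convexity, and polynomially many corrections suffice.
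\end{abstract}

\section{Introduction}

Whether a function is convex depends on the coordinates in which it is written. When the function describes a person's taste, the right coordinates are those of perception, and the experimenter does not know them. Chervonenkis et al. (2024) \cite{source} met this difficulty when they applied Nesterov's dichotomy to a sweet and sour drink. Guided by Stevens' law \cite{stevens}, they chose the logarithms of the two concentrations as coordinates. We ask what it costs to make no such guess, in any dimension.

With known scales, the methods of Protasov (1996) \cite{protasov} and Lee et al. (2018) \cite{lsv} minimize a convex function using $d^2$ values, up to logarithmic factors. Kerger (2026) \cite{kerger} showed that this is nearly optimal for deterministic methods. These algorithms move along straight lines, which cannot be drawn in unknown scales. An unknown monotone transformation of the \emph{values} leads to the Order Oracle, studied by Jamieson et al. (2012) \cite{jnr} and recently by Scheinberg and Xiong (2026) \cite{sx}. Here it is the \emph{arguments} that are transformed.

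Axis-parallel lines and boxes are the same in all scales, and two families of methods use nothing else. The first is Nesterov's dichotomy, analysed on a square by Pasechnyuk and Stonyakin (2019) \cite{ps}. Its extension by Gladin et al. \cite{gladin}, like the nested search of DeVore and Temlyakov \cite{dt}, has a factor $\log^d(1/\varepsilon)$ in its complexity. The second is coordinate descent with line search \cite{jnr,nesterov}, whose complexity is polynomial in the condition number. Anikin et al. (2026) \cite{anikin} avoid both costs for narrower classes, such as functions whose coordinate sections all point to one common target.

Our problem is also a case of hidden convexity. Fatkhullin et al. (2024) \cite{fhh} treat general unknown changes of variables, and Chen et al. \cite{chen} treat coordinatewise ones arising in revenue management. Their bounds concern stochastic gradient methods. They are polynomial in $1/\varepsilon$ and require the change of variables to have a Lipschitz inverse. In Bayesian optimization, Snoek et al. (2014) \cite{snoek} fit the scales within a parametric family.

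Our main result, Theorem~\ref{th:main}, is a method with complexity
$$
\alpha^{-1}(dn)^{O(\log n)},\qquad n=\Big\lceil\log_2\frac{dKL}{\min(\varepsilon,\mu)}\Big\rceil
$$
(see Section~\ref{sec:def} for the notation). For example, let $\alpha$ be fixed and let $K$, $L/\mu$ and $L/\varepsilon$ be exponential in $d$. Both families above then give exponential bounds, while ours is $d^{O(\log d)}$. To our knowledge, no subexponential bound was known in this regime. We do not obtain a polynomial bound. We also need function values, or comparisons with a side payment (Section~\ref{sec:pref}), and the plain Order Oracle is not covered.

\section{Definitions and designations}\label{sec:def}

We minimize the function
$$
f(x)=g(\varphi_1(x_1),\dots,\varphi_d(x_d)),\qquad x\in[0,1]^d,\quad d\geq2,
$$
to accuracy $\varepsilon$ in its value. The oracle returns $f(x)$, and only oracle calls are counted. The functions $g$ and $\varphi_i$ are unknown. They have the following properties, with known constants.
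\begin{enumerate}
\item Each \emph{scale} $\varphi_i$ is an increasing bijection of $[0,1]$ with $|\varphi_i(a)-\varphi_i(b)|\leq K|a-b|^\alpha$, where $0<\alpha\leq1$. This inequality is used only to bound the length of one-dimensional searches.
\item On $[0,1]^d$ we have $\|\nabla g\|\leq L$ and $\mu I\preceq\nabla^2g\preceq LI$ with $\mu>0$, and $\nabla^2g$ is $L$-Lipschitz.
\end{enumerate}
The number $n$ is as in the introduction. Dividing $f$ and $\varepsilon$ by $\mu$, we assume $\mu=1$. Put
$$
\theta=2^{-An},\qquad W=Adn,
$$
where $A\geq10$ is an absolute constant, fixed in the proof of Theorem~\ref{th:main}. Until then, the constants in $O(\cdot)$ do not depend on $A$.

A \emph{box} is a product of closed intervals, some of which may be points. To \emph{solve} a box is to find the minimum point on it. For $w\in\mathbb R_+^d$ we write $[-w,w]=\prod_i[-w_i,w_i]$. The total variation of a function $m$ on an interval $I$ is $\Var(m;I)$.

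We use two facts about the ellipsoid method \cite{gls}.
\begin{enumerate}
\item A convex function on a box, with oscillation and Lipschitz constant at most $2^j$, can be minimized to accuracy $2^{-j}$ from $(dj)^{O(1)}$ approximate values, each with $(dj)^{O(1)}$ correct binary digits.
\item Let $\mathcal E$ be an ellipsoid of dimension at most $d$, and let $\mathcal E'$ be its copy shrunk $2d$ times about its center. If the interior of a half-space omits a point of $\mathcal E'$, then the part of $\mathcal E$ in this half-space lies in an explicit ellipsoid of volume at most $e^{-\Omega(1/d)}\vol\mathcal E$. Passing to this ellipsoid is called \emph{cutting} $\mathcal E$.
\end{enumerate}

\section{Main algorithms}

The first algorithm is one-dimensional (Section~\ref{sec:scales}). It uses the values of $f$ on a midline of the cube as a provisional coordinate. This coordinate can be exponentially distorted, but the logarithm of its distortion has total variation only $O(An)$. Most short intervals are therefore almost undistorted.

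The second algorithm is a dichotomy (Section~\ref{sec:box}). Like Nesterov's method, it solves an auxiliary problem and cuts with the gradient at the solution. Our auxiliary problem is posed on a small box at a random position. Small balls play a related role in Carmon et al. \cite{carmon}. Each level of recursion roughly squares the distortion, so $O(\log n)$ levels suffice once the distortion is small.

On the whole cube the distortion is large, and the dichotomy may end with a witness of nonconvexity. The third algorithm (Section~\ref{sec:learn}) converts this witness into a linear inequality for the derivatives of the logarithmic distortions. These derivatives are, up to sign, the Arrow--Pratt indices \cite{pratt} of the unknown changes of variable. The coordinates are then corrected by Littlestone's multiplicative rule \cite{littlestone}.

We describe the algorithms as if values, gradients and minimum points were exact. The last step of the proof of Theorem~\ref{th:main} checks that polynomially many digits are enough.

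\section{Provisional scales via golden ratio method}\label{sec:scales}

\emph{Algorithm description}. Fix $i$ and set all other coordinates to $1/2$. On this midline $f=h(\varphi_i(x_i))$, where $1\leq h''\leq L$. Let $z^\circ$ be the minimum point of $h$ on $[0,1]$, and let $t(z)=h(z)-h(z^\circ)$. Define the increasing function
$$
y(z)=\sign(z-z^\circ)\,\Theta(t(z)),\qquad
\Theta(t)=\begin{cases}2\sqrt{\theta t},&t\leq\theta,\\ t+\theta,&t\geq\theta.\end{cases}
$$
The golden ratio method requires only unimodality, so it locates the minimum of $f$ on the midline. After that, one value of $f$ gives $y(\varphi_i(x_i))$, and bisection inverts this map.

From each end of the range of $y$, remove a piece of length between $3\theta$ and $4\theta$, leaving an interval $Y_i$ with known endpoints. Let $Z_i$ be the inverse of $y(\cdot)$ on $Y_i$. Put
$$
Y=\prod_iY_i,\qquad u(y)=g(Z_1(y_1),\dots,Z_d(y_d)),\qquad m_i=\ln Z_i'.
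$$
We call $Y_i\cap[-2\theta,2\theta]$ the \emph{core} of $Y_i$.

\begin{lemma}\label{l:scales}
The provisional scales have the following properties.
\begin{enumerate}
\item $1/L\leq Z_i'\leq\theta^{-1/2}$, the length of $Y_i$ is at most $L$, the function $m_i$ is $(L/\theta)$-Lipschitz, and $\sum_i\Var(m_i;Y_i)\leq W$.
\item The function $m_i$ is nondecreasing for $y\leq-2\theta$ and nonincreasing for $y\geq2\theta$. Its variation on the core is at most $3L\sqrt\theta$.
\item $\min_Yu\leq\min f+\varepsilon/2$.
\item Let $C\geq1$ and $y\in Y$. With $\alpha^{-1}W^{O(C)}$ oracle calls one can find $u(y)$, $\nabla u(y)$, and a point $x$ with $\varphi_i(x_i)=Z_i(y_i)$ for all $i$, each up to an error $2^{-W^C}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Strong convexity gives $|h'|\geq\sqrt{2t}$. Hence, on the whole midline,
$$
y'(z)=|h'(z)|\max\big(1,\sqrt{\theta/t(z)}\big)\geq\sqrt{2\theta}.
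$$
Outside the core, $y'=|h'|\leq L$ and $m_i=-\ln|h'|$. This gives the stated monotonicity and the bound $|dm_i/dz|\leq L/\sqrt{2\theta}$.

If $z^\circ$ is an endpoint of $[0,1]$, the core has been removed. Otherwise $h'(z^\circ)=0$. With $r=z-z^\circ$ we then have $h'=r\,a(r)$ and $t=r^2b(r)/2$, where
$$
a(r)=\int_0^1h''(z^\circ+sr)\,ds,\qquad b(r)=2\int_0^1(1-s)h''(z^\circ+sr)\,ds.
$$
Both functions are at least $1$ and are $(L/2)$-Lipschitz. On the core, $m_i=\mathrm{const}-\ln a+\frac12\ln b$, which is $L$-Lipschitz in $z$. The core has $z$-length at most $2\sqrt{2\theta}$, so item 2 follows. Also $|h'|^2\leq2Lt$, so $y'\leq\sqrt{2L\theta}\leq L$ on the core. Each monotone piece of $m_i$ has variation at most $\ln(L/\sqrt\theta)$. Therefore $\Var(m_i;Y_i)\leq An$, and item 1 follows.

Each removed piece has $z$-length at most $3\sqrt\theta$. Removing the pieces raises the minimum by at most $3L\sqrt{d\theta}\leq\varepsilon/2$, which is item 3.

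For item 4, the H\"older condition shows that $O((j+W)/\alpha)$ steps of the golden ratio method or of bisection give $j$ correct digits in $z$ and $y$. The sign of $z-z^\circ$ remains uncertain only where $y$ is below this precision. By item 1, the gradient $\partial_iu=Z_i'\,\partial_ig$ is $\theta^{-O(1)}$-Lipschitz, so finite differences approximate it. \qed
\end{proof}

From now on we minimize $u$ on $Y$. An \emph{evaluation} means one use of item 4.

\begin{lemma}\label{l:small}
There is a known $\rho=\theta^{O(1)}$ with the following properties, where $\zeta=\rho^2/(64L^2)$.
\begin{enumerate}
\item Every box in $Y$ with sides at most $\rho$ can be solved with $W^{O(1)}$ evaluations. We call such boxes \emph{small}.
\item Given a box $B\subset Y$ and a point $a\in B$, a procedure $\mathrm{Polish}(B,a)$ uses $W^{O(1)}$ evaluations and either solves $B$ or finds $a'\in B$ with $u(a')\leq u(a)-\zeta$. It knows which outcome occurred.
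\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\rho$ so that each $\partial_iu$ varies by at most $\theta/(8L^3)$ on a small box. If $|\partial_iu|>\theta/(4L^3)$ at the center, this derivative has constant sign, and we fix coordinate $i$ at the corresponding endpoint. For the other coordinates, $|\partial_iu|\leq\theta/(2L^3)$ throughout the box. In these coordinates, almost everywhere,
$$
\nabla^2u=\mathrm{diag}(Z_i')\,\nabla^2g\,\mathrm{diag}(Z_i')+\mathrm{diag}(m_i'\,\partial_iu)\succeq\frac{I}{2L^2}.
$$
The remaining problem is strongly convex, and the ellipsoid method solves it.

For item 2, let $a'$ solve $B\cap(a+[-\rho/2,\rho/2]^d)$. If $\|a'-a\|_\infty\leq\rho/4$, then $a'$ is a local minimum on $B$. It is a global one because $g$ is convex. Otherwise strong convexity of $g$ and $Z_i'\geq1/L$ give $u(a)-u(a')\geq\frac12(\rho/4L)^2=2\zeta$. \qed
\end{proof}

\section{Method for finding the minimum on a box}\label{sec:box}

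We first introduce the coordinates in which the dichotomy runs. Let $\Omega$ be the disjoint union of $Y_1,\dots,Y_d$ and one spare unit interval. A \emph{chart} is given by a density $\nu\geq0$ on $\Omega$ of total mass $W$. Write $\nu_i$ for its restriction to $Y_i$, extended by zero, and define
$$
m_i^\nu(y)=-\Big|\int_0^y\nu_i\Big|,\qquad \xi_i=\int_0^{y_i}\exp m_i^\nu .
$$
The numbers $\xi_i$ are the coordinates of the chart, and $e^{-W}\leq d\xi_i/dy_i\leq1$. Placing all the mass on the spare interval gives the identity chart.

Unless stated otherwise, points, side lengths and gradients now refer to the current chart. The \emph{error} of the chart is $\chi_i=m_i-m_i^\nu$. We regard it as a function of $\xi_i$ and extend it by constants beyond the ends of its interval. Thus $\sum_i\Var(\chi_i;\mathbb R)\leq2W$. Since $dZ_i/d\xi_i=\exp\chi_i$, convexity of $g$ says that
\begin{equation}\label{eq:convex}
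u(\xi)\geq u(p)+\sum_i\partial_iu(p)\int_{p_i}^{\xi_i}e^{\chi_i(t)-\chi_i(p_i)}\,dt .
\end{equation}

Let $p$ solve a box $S\subset B$. If $\partial_iu(p)>0$, then $p_i$ is the lower end of the $i$th side of $S$. If $\partial_iu(p)<0$, it is the upper end. The \emph{reduced gradient} $q$ is obtained from $\nabla u(p)$ by setting the $i$th entry to zero whenever this end is also the corresponding end of $B$. For $\xi\in B$ the omitted terms of \eqref{eq:convex} are nonnegative, so
\begin{equation}\label{eq:reduced}
u(\xi)\geq u(p)+\sum_iq_i\int_{p_i}^{\xi_i}e^{\chi_i(t)-\chi_i(p_i)}\,dt\qquad(\xi\in B).
\end{equation}

\emph{Algorithm description}. Let $B$ have side lengths $w_i$, of which $k$ are nonzero. Ellipsoids and volumes are taken in these $k$ coordinates. We draw a point $c$ near the center of the current ellipsoid. A subroutine $\mathrm{Sub}$ solves the box of relative radius $s<1$ around $c$, and we cut with the reduced gradient. When the ellipsoid becomes narrow along an axis, we halve that side and continue on the smaller box. The answer is then checked on $B$.

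Put $Q=\sum_i|q_i|w_i$ and $Q_0=\zeta e^{-2W}/4$. Choose $w_0=2^{-O(W)}$ so that, in any chart, moving one coordinate by $w_0$ changes $u$ by at most $\zeta/4$. A \emph{conflict} on $B$ consists of a pair $(p,q)$ recorded for $B$ and a point $b\in B$ such that
\begin{equation}\label{eq:conflict}
u(b)\leq u(p),\qquad\langle q,b-p\rangle\geq sQ/2 .
\end{equation}
A conflict, or a failure of $\mathrm{Sub}$, stops the whole procedure.

\begin{algorithm}[H]
\caption{$\mathrm{Dichotomy}(B)$ with radius $s$ and subroutine $\mathrm{Sub}$}\label{alg:box}
\begin{algorithmic}[1]
\STATE if $B$ is a point, return it
\IF{some side has length in $(0,w_0]$}
\STATE $B'\gets B$ with this side replaced by one of its endpoints
\ELSE
\STATE $\mathcal E\gets$ the smallest ellipsoid containing $B$
\WHILE{$\mathcal E$ has width greater than $w_i/2$ along every axis with $w_i>0$}
\STATE draw $c$ uniformly from $\mathcal E$ shrunk $2d$ times about its center
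\IF{$c\notin B$}
\STATE cut $\mathcal E$ with a constraint of $B$ violated by $c$
\ELSE
\STATE $p\gets\mathrm{Sub}(B\cap(c+s[-w,w]))$; compute $q$ and $Q$
\STATE if $Q<Q_0$, return $\mathrm{Polish}(B,p)$
\STATE record $(p,q)$ and cut $\mathcal E$ with $\langle q,\xi-c\rangle\leq0$
\ENDIF
\STATE if $\vol\mathcal E<(s/4)^k\vol B$, report a conflict, with $b$ the best recorded point
\ENDWHILE
\STATE $B'\gets$ a box with $B\cap\mathcal E\subset B'\subset B$ and one side halved
\ENDIF
\STATE $a'\gets\mathrm{Polish}(B,\mathrm{Dichotomy}(B'))$; if this solves $B$, return $a'$
\STATE report a conflict, with $b$ the best among $a'$ and the points recorded for $B$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:dich}
Unless $\mathrm{Sub}$ fails, Algorithm~\ref{alg:box} solves $B$ or finds a conflict on a box inside $B$. It draws $O(d^3W\log(d/s))$ points $c$. Given the past, each coordinate $c_i$ with $w_i>0$ has density at most $8d^2/w_i$.
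\end{lemma}

\begin{proof}
If $Q<Q_0$, then \eqref{eq:reduced} gives $u(p)-\min_Bu\leq e^{2W}Q\leq\zeta/4$, so $\mathrm{Polish}$ solves $B$. By the choice of $w_0$, it also succeeds after a side has been replaced by an endpoint.

If $q_i\neq0$, then $p_i=c_i-sw_i\sign q_i$. Hence $\langle q,c-p\rangle=sQ$. Suppose that $b\in B$ satisfies $\langle q,b-p\rangle<sQ/2$ for every pair recorded for $B$. Then all cuts retain the box $B\cap(b+\frac s4[-w,w])$. In particular, $b\in\mathcal E$ and $\vol\mathcal E\geq(s/4)^k\vol B$.

This justifies the conflict reported when the volume is small. At least one pair has been recorded by then, since the constraints of $B$ retain all of $B$. In the last line, $u(b)\leq\min_{B'}u-\zeta$. Thus $b\notin B'$, so $b\notin\mathcal E$, and a conflict exists again.

The procedure visits $O(dW)$ boxes. On each of them, the volume bound is reached within $O(d^2\log(d/s))$ cuts. The shrunk ellipsoid has half-width at least $w_i/(8d)$ along axis $i$. A coordinate of a uniform point in a unit ball of dimension at most $d$ has density at most $d$. This gives the density bound. \qed
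\end{proof}

We will use the density bound in the following form. Let $I$ be an interval of length $rw_i$ at a fixed offset from $c_i$. By Fubini's theorem, any measure $\mathcal M$ on axis $i$ satisfies
\begin{equation}\label{eq:fubini}
\mathbb E\,\mathcal M(I)\leq8d^2r\,\mathcal M(\mathbb R).
\end{equation}

For a box $B$ with sides $B_i$, put $V(B)=\sum_i\Var(m_i;B_i)$. This number does not depend on the chart. Set
$$
\eta_j=P^{-1-2^{j-1}},\qquad s_j=8\eta_j\quad(j\geq1),\qquad s_0=\frac1{P^3W},
$$
and let $J\geq1$ be the first index with $2Ls_J\leq\rho$. For $0\leq j\leq J$ we have $\log(1/s_j)=O(W+\log P)$. We can therefore fix $P=W^{O(1)}$ with $P\geq\max(W,1024d^2T)$, where $T$ bounds the number of draws in Lemma~\ref{l:dich} for all these radii. Then
\begin{equation}\label{eq:depth}
J\leq\log_2\frac{An}{\log_2d}+O(1).
\end{equation}

\begin{theorem}\label{th:light}
There is a procedure that uses $W^{O(J)}$ evaluations and either solves a given box $B$ or reports failure. If $V(B)\leq P^{-2}$, it fails with probability at most $1/2$.
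\end{theorem}

\begin{proof}
For $1\leq j\leq J$, define level $j$ as Algorithm~\ref{alg:box} in the identity chart with radius $s_j$. A conflict counts as failure. At level $J$ the auxiliary boxes are small, and $\mathrm{Sub}$ is given by Lemma~\ref{l:small}. At level $j<J$, the subroutine tries level $j+1$ up to $\lceil\log_2(16T)\rceil$ times. Every returned point is correct, and the total cost is $W^{O(J)}$.

We show by descending induction that level $j$ fails with probability at most $1/2$ when $V(B)\leq\eta_j$. A conflict is impossible, because \eqref{eq:reduced} and \eqref{eq:conflict} would give
$$
u(b)-u(p)\geq s_jQ/2-(e^{\eta_j}-1)Q\geq2\eta_jQ>0 .
$$
This settles the case $j=J$. For $j<J$, inequality \eqref{eq:fubini} shows that each auxiliary box $S$ has $\mathbb EV(S)\leq16d^2s_j\eta_j$. By Markov's inequality, with probability at least $7/8$ all auxiliary boxes satisfy
$$
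V(S)\leq1024d^2T\eta_j^2\leq P\eta_j^2=\eta_{j+1}.
$$
By induction, the probability that $\mathrm{Sub}$ fails on some box satisfying this inequality is at most $1/16$. The theorem is the case $j=1$. \qed
\end{proof}

On an arbitrary box, conflicts can occur. We now turn a conflict into a more robust witness. Put
$$
\tau=\frac{s_0}{16PW},\qquad r_0=\frac{\tau s_0}8,\qquad H_0=\frac{r_0Q_0}2=2^{-O(W)}.
$$
A \emph{defect} of a chart consists of a box $B$ with sides $w$ and points $a,b\in B$ such that
\begin{equation}\label{eq:defect}
u\geq\max(u(a),u(b))+H_0\quad\text{on}\quad B\cap\big(a+\tau(b-a)+r_0[-w,w]\big).
\end{equation}

\begin{theorem}\label{th:top}
For any chart and any box, there is a procedure that solves the box or returns a defect on a box inside it. Its expected number of evaluations is $W^{O(J)}$. It always solves small boxes.
\end{theorem}

\begin{proof}
For a small box, use Lemma~\ref{l:small}. Otherwise run Algorithm~\ref{alg:box} in the given chart with $s=s_0$. The subroutine tries Theorem~\ref{th:light} up to $\lceil\log_2(16T)\rceil$ times. By \eqref{eq:fubini} and Markov's inequality, each of the following statements holds for all draws $c$ with probability at least $7/8$.
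\begin{enumerate}
\item $V(B\cap(c+2s[-w,w]))\leq256d^2TsW\leq P^{-2}$.
\item The functions $\chi_i$ have total variation at most $1024d^2T\tau W\leq s/16$ on the intervals of radius $2\tau w_i$ around $c_i\pm sw_i$.
\end{enumerate}
Suppose both hold and a conflict $(p,q,b)$ is found. Take $a=p$. Every point $\xi$ of the box in \eqref{eq:defect} satisfies $|\xi_i-p_i|\leq2\tau w_i$. Recall that $p_i=c_i\pm sw_i$ whenever $q_i\neq0$. By \eqref{eq:reduced} and the second statement,
$$
u(\xi)-u(p)\geq\frac{\tau sQ}2-r_0Q-(e^{s/16}-1)\,2\tau Q\geq\frac{\tau sQ}8\geq2H_0 .
$$
So we have a defect. Its box in \eqref{eq:defect} lies inside the box of the first statement, and one more call of $\mathrm{Sub}$ verifies \eqref{eq:defect}. We return only verified defects. An attempt is unsuccessful with probability at most $3/8$, and in that case we repeat it. \qed
\end{proof}

\section{Method for correcting the scales}\label{sec:learn}

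Let $\nu^*$ equal $|m_i'|$ on $Y_i$ outside the core and zero on the core. Spread the rest of the mass $W$ uniformly over the spare interval. By Lemma~\ref{l:scales}, the function $m_i-m_i^{\nu^*}$ varies only on the core. The algorithm does not know $\nu^*$.

For an oriented interval $I$ on axis $i$, let $\Delta_I$ be the function $\chi_i$ on $I$ minus its value at the start of $I$. A bar denotes the mean over $I$. Since $m_i^\nu$ is linear in $\nu$, there is a \emph{known} function $\ell_I:\Omega\to[-1,1]$, supported on $I$, such that
\begin{equation}\label{eq:linear}
\Big|\overline{\Delta_I}-\int_\Omega\ell_I\,(\nu^*-\nu)\Big|\leq\Var(m_i;I\cap\text{core}).
\end{equation}
Here and below we identify an interval of the chart with the corresponding part of $\Omega$. Set
$$
N_0=n+1+\lceil\log_2(1/H_0)\rceil,\quad\sigma=\frac{r_0}{3N_0},\quad\lambda=\frac\sigma{128W},\quad\beta=\frac{\sigma\lambda}{256W},\quad\gamma=\frac\beta4 .
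$$
A \emph{correction} for $\nu$ is a function $\ell:\Omega\to[-1,1]$ with $\int\ell\,(\nu^*-\nu)\geq\gamma$. Let $\delta=W^{-C_1}$, where $C_1$ is a sufficiently large absolute constant. Note that $\gamma=W^{-O(1)}$ does not depend on $\delta$.

\medskip
\emph{Algorithm description}. Let $(B,a,b)$ be a defect. We slide a box from $a$ to $b$ and measure how far its minimum value is from a convex function of time. Ignore the degenerate sides of $B$ and rescale the others to length $1$. Put $v=b-a$, so that $|v_i|\leq1$. For $t\in[0,1]$ and a vector of radii $r$, define
$$
S(t,r)=B\cap(a+tv+[-r,r]),\qquad F(t,r)=\Big(\min_{S(t,r)}u-\max(u(a),u(b))\Big)_+ .
$$
All these boxes are submitted to Theorem~\ref{th:top}. If one of them yields a defect, we stop and return that defect.

\begin{enumerate}
\item Take a $\sigma$-net of $[0,1]$ with $O(1/\sigma)$ points that contains $\tau$. Let $\Gamma(R)$ be the maximum of $F(t,(R,\dots,R))$ over this net. Find $R\in\{3\sigma,6\sigma,\dots,r_0\}$ with $\Gamma(R-3\sigma)\leq2\Gamma(R)$. Put $H=\Gamma(R)$ and $G=8H/\sigma$. Let $t^*$ attain $\Gamma(R)$.

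\item Draw the radii $r_i$ independently and uniformly from $[R-\sigma,R]$, and write $F(t)=F(t,r)$. Partition $[0,1]$ into steps of length at most $\delta$, with $t^*$ among the nodes. During a step, each face $a_i+tv_i\pm r_i$ sweeps an interval $I$. We require $\nu(I)\leq\delta$. If $I$ contains the point $y_i=0$, we also require it to be so short that $\nu^*(I)\leq\delta$, using the bound $|m_i'|\leq L/\theta$. A partition with $O(W/\delta)$ nodes suffices.

\item At each node, solve $S(t,r)$ and compute the reduced gradient $q$ relative to $B$. If $F(t)=0$, put $q=0$ instead. When $q_i\neq0$, call the face containing the minimum point \emph{active}. If some $|q_i|>G$, return $-\ell_I$, where $I$ runs a distance $\sigma$ inward from this active face.

\item Consider each directed step, from a node $t$ to a neighbour $t'=t\pm h$. For $q_i\neq0$, let $I_i$ be the oriented interval swept by the active face, and put $\kappa_i=\pm q_iv_i/G\in[-1,1]$. Indices with $q_i=0$ are omitted. The \emph{deficit} of the step is
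$$
\omega=\sum_i\kappa_i-\frac{F(t')-F(t)}{hG}.
$$
If some step has $\omega\geq\beta$, return the indicator of the union of its intervals $I_i$.

\item Otherwise return $-\frac14\sum\sum_i\kappa_i\ell_{I_i}$, where the outer sum is over the directed steps with $\omega>0$.
\end{enumerate}

\begin{theorem}\label{th:correct}
Suppose that $3L\sqrt\theta\leq\delta$. The procedure submits $W^{O(1)}$ boxes to Theorem~\ref{th:top}, each with sides at most half those of $B$. It returns a defect inside one of these boxes, or a function $\ell$. The probability that it returns a function which is not a correction is at most $64W^2\sqrt\delta/\sigma$.
\end{theorem}

\begin{proof}
\quad
\begin{enumerate}
\item The function $\Gamma$ is nonincreasing, $\Gamma(r_0)\geq H_0$, and $\Gamma(0)\leq L\sqrt d\leq2^n$. It cannot double $N_0$ times, so $R$ exists and $H\geq H_0$. A box with all radii at least $R-2\sigma$ contains the box of radius $R-3\sigma$ at a nearby point of the net. Hence $F\leq2H$ for every such box. Also
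\begin{equation}\label{eq:bump}
F(0)=F(1)=0,\qquad F(t^*)\geq H .
\end{equation}
All radii are at most $r_0\leq1/4$, which gives the claim about the sides.

\item Suppose that $|q_i|>G$ at some node. Decrease $r_i$ by $\sigma$ and apply \eqref{eq:reduced} to the new minimum point. The terms with index other than $i$ are nonnegative, so
$$
2H\geq|q_i|\,\sigma\,\overline{\exp\Delta_I}\geq8H\,\overline{\exp\Delta_I}.
$$
Jensen's inequality gives $\overline{\Delta_I}\leq-\ln4$. By \eqref{eq:linear}, the function $-\ell_I$ is a correction. From now on, all $|q_i|\leq G$.

\item Fix a directed step. The minimum point at $t'$ lies on the inner side of each moved face. Hence \eqref{eq:reduced} gives $F(t')\geq F(t)+hG\sum_i\kappa_i\overline{\exp\Delta_{I_i}}$. This also holds when $F(t)=0$, since then $q=0$. Therefore
\begin{equation}\label{eq:deficit}
\omega\leq\sum_iD_i,\qquad D_i=-\kappa_i\big(\overline{\exp\Delta_{I_i}}-1\big).
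\end{equation}
Let $M_i=\Var(\chi_i;I_i)$. If $\omega\geq\beta$, then $\sum_i(e^{M_i}-1)\geq\beta$, and so $\sum_iM_i\geq\beta/2$. But $M_i\leq\nu^*(I_i)+2\delta$ and $\nu(I_i)\leq\delta$. Thus
$$
\sum_i(\nu^*-\nu)(I_i)\geq\beta/2-3d\delta\geq\gamma,
$$
and the indicator is a correction. From now on, every deficit is below $\beta$.

\item The two deficits at an interior node add up to the left slope minus the right slope of the piecewise linear interpolant of $F$, divided by $G$. By \eqref{eq:bump}, some slope before $t^*$ is at least $H$, and some slope after $t^*$ is at most $-H$. Summing over the nodes between them gives the first of the inequalities
\begin{equation}\label{eq:totals}
\sum_{\text{steps}}\omega_+\geq\frac{2H}G=\frac\sigma4,\qquad\sum_{\text{steps}}\sum_iM_i\leq8W .
\end{equation}
The second holds because almost every point of an axis lies in at most four intervals $I_i$, corresponding to two faces and two directions.

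\item The random radii make it unlikely that two coordinates are strongly distorted in the same step. Put $X=\sum_{\text{steps}}\sum_{i\neq j}M_iM_j$. Coordinates with $v_i=0$ contribute nothing. Fix one point and one face on each of two other axes $i\neq j$. Given $r_i$, the first face passes its point at a determined time. The second face passes its point within time $\delta$ of that moment only if $r_j$ lies in an interval of length $2\delta$. This has probability at most $2\delta/\sigma$.

Integrate against the variation measures of $\chi_i$ and $\chi_j$. There are four choices of faces and two directions, so
$$
\mathbb EX\leq8\,(2W)^2\,\frac{2\delta}\sigma .
$$
Thus $X\leq\sqrt\delta$, except with the probability stated in the theorem. Assume this from now on.

\item Let $\widetilde D_i=-\kappa_i\overline{\Delta_{I_i}}$ be the linearization of $D_i$, and consider a step with $\omega>0$. If all $M_i\leq\lambda$, then $|D_i-\widetilde D_i|\leq M_i^2$. By \eqref{eq:deficit},
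\begin{equation}\label{eq:lightstep}
\sum_i\widetilde D_i\geq\omega-\lambda\sum_iM_i .
\end{equation}
Otherwise $M_i>\lambda$ for some $i$. By \eqref{eq:totals}, there are at most $8W/\lambda$ such steps. In each of them, $\sum_{j\neq i}M_j\leq\sqrt\delta/\lambda\leq1$. Hence
$$
\sum_{j\neq i}|\widetilde D_j|\leq\sqrt\delta/\lambda,\qquad D_i\geq-2\sqrt\delta/\lambda .
$$
The function $m_i^{\nu^*}$ is monotone on each side of zero. By the choice of the partition, either $\Delta_{I_i}\geq-3\delta$ throughout $I_i$, or $\Delta_{I_i}\leq3\delta$ throughout $I_i$. There are three cases.
\begin{enumerate}
\item If $\kappa_i\geq0$, then $\widetilde D_i\geq D_i$, because $e^t-1\geq t$.
\item If $\kappa_i<0$ and $\Delta_{I_i}\geq-3\delta$, then $\widetilde D_i\geq-3\delta$.
\item If $\kappa_i<0$ and $\Delta_{I_i}\leq3\delta$, use the inequality $e^t-1\leq t/(1+2W)+6\delta$, valid for $-2W\leq t\leq3\delta$. It gives $\widetilde D_i\geq(1+2W)(D_i-6\delta)$.
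\end{enumerate}
In every case, for sufficiently large $C_1$,
\begin{equation}\label{eq:heavystep}
\sum_j\widetilde D_j\geq-O(W\sqrt\delta/\lambda)\geq-\beta\geq\omega-2\beta .
\end{equation}

\item Adding \eqref{eq:lightstep} and \eqref{eq:heavystep} and using \eqref{eq:totals}, we obtain
$$
\sum_{\omega>0}\sum_i\widetilde D_i\geq\frac\sigma4-8W\lambda-\frac{16W\beta}\lambda=\frac\sigma8 .
$$
The returned function satisfies $|\ell|\leq1$ almost everywhere, since at most four intervals overlap. By \eqref{eq:linear}, $\int\ell\,(\nu^*-\nu)\geq\sigma/32-d\delta\geq\gamma$. \qed
\end{enumerate}
\end{proof}

It remains to alternate the dichotomy with the corrections. When a smaller defect appears, the current one is abandoned. The calls of Theorem~\ref{th:correct} therefore follow one another and are never nested. The number of rounds $N=O(W^3/\gamma^2)$ is specified in the proof below.

\begin{algorithm}[H]
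\caption{Minimization in unknown scales}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\nu\gets$ the uniform density of mass $W$ on $\Omega$
\FOR{$j=1,\dots,N$}
\STATE apply Theorem~\ref{th:top} to $Y$ in the chart $\nu$
\STATE if $Y$ is solved, return the corresponding point $x$
\STATE apply Theorem~\ref{th:correct} to the newest defect until a function $\ell$ is returned
\STATE $\nu\gets\nu\exp(\gamma\ell/W)$, normalized to mass $W$
\ENDFOR
\STATE start again from line 1
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Under the assumptions of Section~\ref{sec:def}, Algorithm~\ref{alg:main} stops with probability one and returns a point $x$ with $f(x)-\min f\leq\varepsilon$. Its expected number of oracle calls is at most
$$
\alpha^{-1}(dn)^{O(\log(2n/\log_2d))},\qquad n=\Big\lceil\log_2\frac{dKL}{\min(\varepsilon,\mu)}\Big\rceil,
$$
with an absolute constant in the exponent.
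\end{theorem}

\begin{proof}
\quad
\begin{enumerate}
\item The algorithm stops only after solving $Y$. Its answer is therefore correct by items 3 and 4 of Lemma~\ref{l:scales}.

\item The chart is fixed during line 5, and each new defect has all sides at least halved. After $O(W)$ defects, the submitted boxes are small and cannot yield another defect. So line 5 applies Theorem~\ref{th:correct} only $O(W)$ times.

\item Let $\Phi$ be the relative entropy of $\nu^*/W$ with respect to $\nu/W$. We have $\nu^*\leq\max(L/\theta,W)$, and $\Omega$ has length at most $dL+1$. Hence initially $\Phi=O(W)$. If $\ell$ is a correction, Hoeffding's lemma shows that line 6 decreases $\Phi$ by
$$
\frac\gamma W\int\frac{\ell\nu^*}W-\ln\int\frac{\nu\,e^{\gamma\ell/W}}W\geq\frac\gamma{W^2}\int\ell\,(\nu^*-\nu)-\frac{\gamma^2}{2W^2}\geq\frac{\gamma^2}{2W^2}.
$$
Since $\Phi\geq0$, there is $N=O(W^3/\gamma^2)$ such that $N$ consecutive corrections are impossible.

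\item The number $N$ does not depend on $\delta$. Choose $C_1$ so that the error probabilities in $O(NW)$ applications of Theorem~\ref{th:correct} sum to at most $1/2$. Then choose $A$ so that $3L\sqrt\theta\leq\delta$. This is possible with an absolute $A$, because $3L\sqrt\theta\leq3\cdot2^{n-An/2}$ and $\delta\geq(A4^n)^{-C_1}$.

Each pass from line 1 now solves $Y$ with probability at least $1/2$. A pass calls Theorem~\ref{th:top} $W^{O(1)}$ times. The expected number of evaluations is therefore $W^{O(J)}$.

\item Finally, we check the precision. Within $N$ updates, all densities and Lipschitz constants stay below $2^{W^{O(1)}}$. The partitions can therefore be chosen with steps $h\geq2^{-W^{O(1)}}$. The only other divisors, $Q$ for normalizing a cut and $G$, are at least $2^{-O(W)}$. The reduced gradient is a Lipschitz function of the gradient, because the faces shared with $B$ are known exactly. Every minimum point is computed afresh by Lemma~\ref{l:small}, so errors do not accumulate across levels.

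Each test has room for error. The thresholds in Lemma~\ref{l:small} and those for $Q$, $\Gamma$, $|q_i|$ and $\omega\geq\beta$ tolerate a small constant relative error. The box retained in Lemma~\ref{l:dich} clears each cut by $sQ/4$. An error in choosing the best point $b$ is absorbed by the margins $2\eta_jQ$ and $H_0$ in Theorems~\ref{th:light} and~\ref{th:top}. A defect verified with $3H_0/4$ in place of $H_0$ serves equally well. If $F(t)$ or $\omega$ is within the error of zero, either decision changes \eqref{eq:deficit}--\eqref{eq:heavystep} by at most $2^{W^{O(1)}}$ times that error, while the final inequalities have slack $W^{-O(1)}$.

None of these bounds depends on the precision. Hence an error $2^{-W^C}$ suffices for a large absolute $C$. By Lemma~\ref{l:scales}, one evaluation costs $\alpha^{-1}W^{O(1)}$ oracle calls. The bound now follows from \eqref{eq:depth}. \qed
\end{enumerate}
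\end{proof}

\section{Optimizing preference function}\label{sec:pref}

Let $x_i$ be the amount of the $i$th ingredient, $\varphi_i(x_i)$ its perceived intensity, and $-g$ the taster's utility. Theorem~\ref{th:main} covers Stevens' power laws $\varphi_i(x)=x^{\alpha_i}$ with unknown exponents $\alpha_i\in[\alpha,K]$. It also covers scales that saturate, scales that are almost flat below a threshold of perception, and H\"older scales whose derivative vanishes almost everywhere.

A taster who gives no numerical ratings may still be able to choose between two drinks offered at different prices. Suppose the answer is $\sign(f(x)-f(x')+t)$, where the side payment $t$ is chosen by the experimenter. The case $t=0$ is the noiseless Order Oracle of \cite{source}.

\begin{corollary}
Theorem~\ref{th:main} also holds for comparisons with a side payment.
\end{corollary}

\begin{proof}
The oracle is accessed only through Lemma~\ref{l:scales}. The golden ratio method uses comparisons with $t=0$. Everything else uses values of $f$ up to a common additive constant and with $W^{O(1)}$ digits. Bisection in $t$ against a fixed point $x'$ provides these values. \qed
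\end{proof}

The method finds the best drink without finding the scales, and $\nu$ need not approach $\nu^*$. In general the scales cannot be found: if $g(z)=\sum_ih_i(z_i)$, the oracle depends only on the compositions $h_i\circ\varphi_i$.

\section{Conclusion}

A smooth strongly convex function can be minimized through unknown increasing scales with a number of queries that is quasi-polynomial in the dimension and in the logarithms of the condition number and the accuracy. Apart from H\"older continuity, no regularity of the scales is needed. The values of the function supply coordinates that are accurate on most short intervals, and the remaining distortion is corrected only where it obstructs the dichotomy.

The exponents in our bounds are large, and we do not propose the method for tasting sessions. It remains open whether polynomially many queries suffice, whether smoothness and strong convexity of $g$ can be dropped, and whether the same bound holds for the Order Oracle without side payments.

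\begin{thebibliography}{99}

\bibitem{anikin} Anikin, A., Gornov, A., Zarodnyuk, T., Gasnikov, A.: Greedy sign-based box splitting: exact solvable classes, sharp thresholds and order-oracle complexity. arXiv:2609.37444 (2026)

\bibitem{carmon} Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., Tian, K.: Acceleration with a ball optimization oracle. In: NeurIPS (2020)

\bibitem{chen} Chen, X., He, N., Hu, Y., Ye, Z.: Efficient algorithms for a class of stochastic hidden convex optimization and its applications in network revenue management. arXiv:2205.01774 (2022)

\bibitem{source} Chervonenkis, B., Krasnov, A., Gasnikov, A., Lobanov, A.: Nesterov's method of dichotomy via Order Oracle: The problem of optimizing a two-variable function on a square. arXiv:2409.11077 (2024)

\bibitem{dt} DeVore, R.A., Temlyakov, V.N.: Convex optimization on Banach spaces. arXiv:1401.0334 (2014)

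\bibitem{fhh} Fatkhullin, I., He, N., Hu, Y.: Stochastic optimization under hidden convexity. arXiv:2401.00108 (2024)

\bibitem{gladin} Gladin, E., Kuruzov, I., Stonyakin, F., Pasechnyuk, D., Alkousa, M., Gasnikov, A.: Solving strongly convex-concave composite saddle point problems with a small dimension of one of the variables. arXiv:2010.02280 (2020)

\bibitem{gls} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)

\bibitem{jnr} Jamieson, K.G., Nowak, R.D., Recht, B.: Query complexity of derivative-free optimization. In: NeurIPS (2012)

\bibitem{kerger} Kerger, P.: Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335 (2026)

\bibitem{lsv} Lee, Y.T., Sidford, A., Vempala, S.S.: Efficient convex optimization with membership oracles. In: COLT (2018)

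\bibitem{littlestone} Littlestone, N.: Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning \textbf{2}, 285--318 (1988)

\bibitem{nesterov} Nesterov, Y.: Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM Journal on Optimization \textbf{22}(2), 341--362 (2012)

\bibitem{ps} Pasechnyuk, D.A., Stonyakin, F.S.: One method for minimization a convex Lipschitz-continuous function of two variables on a fixed square. Computer Research and Modeling \textbf{11}(3) (2019)

\bibitem{pratt} Pratt, J.W.: Risk aversion in the small and in the large. Econometrica \textbf{32}, 122--136 (1964)

\bibitem{protasov} Protasov, V.Y.: Algorithms for approximate calculation of the minimum of a convex function from its values. Mathematical Notes \textbf{59}, 69--74 (1996)

\bibitem{sx} Scheinberg, K., Xiong, Z.: Function-free optimization via comparison oracles. arXiv:2604.26867 (2026)

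\bibitem{snoek} Snoek, J., Swersky, K., Zemel, R., Adams, R.P.: Input warping for Bayesian optimization of non-stationary functions. In: ICML (2014)

\bibitem{stevens} Stevens, S.S.: On the psychophysical law. Psychological Review \textbf{64}(3), 153--181 (1957)

\end{thebibliography}

\end{document}
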